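# UNIFORM ASYMPTOTIC REGULARITY OF SEMIGROUPS COUPLED BY A SPLIT EQUALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two uniformly asymptotically regular (u.a.r.) nonexpansive semigroups in Hilbert spaces can be coupled by adding the gradient of $\frac12\|A_1x-A_2y\|^2$ to their generators. We prove that the coupled semigroup is u.a.r. if the split equality problem for their fixed point sets has a solution, and that this can fail otherwise. In the solvable case we determine the worst-case rate of regularity. A rate $t^{-\gamma}$ becomes $t^{-\gamma/(2\gamma+2)}$, and an exponential rate becomes $t^{-1/2}\log t$. Both orders are attained on $\ell_2$ with Lipschitz generators. For linear semigroups and $0<\gamma\le1$, the optimal order is instead $t^{-\gamma/2}$. We also characterize the continuous monotone operators, bounded on bounded sets, whose addition preserves regularity uniformly over families of semigroups that fix a given zero of the operator. The converse part of this characterization uses three auxiliary real coordinates.

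**Keywords.** Monotone operator; Nonexpansive semigroup; Split equality problem; Uniform asymptotic regularity.

**2020 Mathematics Subject Classification.** 47H20, 47H05, 47J25.

## 1. Introduction

Let $H$ be a real Hilbert space, and let $C\subset H$ be nonempty, closed and convex. A nonexpansive semigroup on $C$ is a family $T=\{T(t):t\ge0\}$ of nonexpansive self-maps of $C$ with continuous orbits, $T(0)=I$ and $T(t+h)=T(t)T(h)$. Put

$$\rho_T(t;h,R)=\sup\{\|T(t+h)u-T(t)u\|:u\in C,\ \|u\|\le R\}.\tag{1.1}$$

Then $T$ is uniformly asymptotically regular (u.a.r.) if $\rho_T(t;h,R)\to0$ as $t\to\infty$ for all $h,R>0$. This is a standard hypothesis in the approximation of common fixed points; see, e.g., [1, 10]. We call $\rho_T(t):=\rho_T(t;1,1)$ the *rate* of $T$.

Let $A_1:H_1\to H_3$ and $A_2:H_2\to H_3$ be bounded linear operators between real Hilbert spaces. Let $T_1,T_2$ be nonexpansive semigroups on closed convex subsets of $H_1,H_2$. The split equality problem of Moudafi [16], posed for their fixed point sets, asks for a point of

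$$\Omega=\{(x,y)\in\operatorname{Fix}(T_1)\times\operatorname{Fix}(T_2):A_1x=A_2y\}.$$

Latif and Eslamian [15] studied this problem for u.a.r. semigroups, with additional equilibrium and variational inequality constraints. Recently, Bnouhachem [5] proposed a self-adaptive scheme for the same problem with uniformly continuous monotone operators. In both schemes, an iteration begins with

$$z_n=x_n-\gamma_nA_1^*(A_1x_n-A_2y_n),\qquad w_n=y_n+\gamma_nA_2^*(A_1x_n-A_2y_n),$$

and later runs each semigroup separately for a long time.

In these schemes the constraint and the semigroups act in turn. It is natural to let them act simultaneously. If $B_1,B_2$ are the maximal monotone operators generating $T_1,T_2$, this gives

$$\begin{cases}\dot x+B_1x+A_1^*(A_1x-A_2y)\ni0,\\ \dot y+B_2y-A_2^*(A_1x-A_2y)\ni0.\end{cases}\tag{1.2}$$

The coupling term is the one used for convex minimization in [2]. System (1.2) defines a single semigroup, whose fixed point set is $\Omega$ whenever $\Omega\ne\emptyset$. This leads to the following question.

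*If $T_1$ and $T_2$ are u.a.r., is the coupled semigroup u.a.r., and at what rate?*

For subdifferential generators, (1.2) is a gradient flow, and the smoothing estimate of Brézis [6] gives the rate $O(1/t)$. For linear semigroups, regularity belongs to the theory of Katznelson and Tzafriri [13], and rates are described by resolvent growth [3, 17]. In discrete time, Bruck and Reich [8] treated compositions of strongly nonexpansive maps. Bauschke et al. [4] proved that compositions and convex combinations of asymptotically regular firmly nonexpansive maps are asymptotically regular, and quantitative results for compositions appear in [14, 18]. These results use a gradient structure, linearity, or a strengthened form of nonexpansiveness, none of which is assumed of a u.a.r. semigroup. In fact, the sum of two generators of u.a.r. semigroups with a common zero can have periodic orbits (Example 5.2).

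Motivated by [5, 15], we answer the question in this paper. Rates below are measured after a solution has been moved to the origin.

* If $\Omega\neq\emptyset$, the coupled semigroup is u.a.r., and a rate $\rho$ becomes $O\big(\min_\tau\max\{\rho(\tau),\tau/\sqrt t\}\big)$. For every rate function with $e^{-t/4}=O(\rho(t))$, a single pair of semigroups on $\ell_2$ with Lipschitz generators attains this order at all large times (Theorem 4.3).
* For linear semigroups with rate $O(t^{-\gamma})$, $0<\gamma\le1$, the optimal order is $t^{-\gamma/2}$ (Theorem 4.4). Thus $t^{-1}$ becomes $t^{-1/2}$ in the linear case, but $t^{-1/4}$ in the nonlinear case.
* Let $D$ be continuous, monotone and bounded on bounded sets, with $D0=0$. Adding $D$ preserves regularity uniformly over semigroups in $H\times\mathbb R^3$ that fix $0$ if and only if

$$\{u_n\}\text{ bounded and }\langle Du_n,u_n\rangle\to0\quad\Longrightarrow\quad Du_n\to0\tag{P}$$

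(Theorem 4.1). Under a lower bound on a modulus of $D$, we also determine the worst-case rate for each such $D$ (Theorem 4.2).

Condition (P) is related to Bruck's demipositivity [7] and to paramonotonicity [12]. Our upper estimate compares two flows on an interval with little dissipation, an idea familiar from stabilization theory [11]. The lower estimates rest on a construction in which a weak added force keeps an orbit away from the part of a cone where its rotation would be damped.

## 2. Preliminaries

In this section, we fix notation and recall the facts needed later. Complex spaces are regarded as real Hilbert spaces, and $N_C$ denotes the normal cone to $C$.

**Assumption 2.1.** The operator $D:H\to H$ is monotone, continuous and bounded on bounded sets, and $D0=0$.

After a translation, this covers every uniformly continuous monotone operator on $H$ that has a zero.

**Lemma 2.1.** [6, Chapters II–IV] *Nonexpansive semigroups $T$ on closed convex sets $C$ correspond bijectively to maximal monotone operators $B$, with $C=\overline{\operatorname{dom}B}$ and $\operatorname{Fix}(T)=B^{-1}(0)$. Moreover:*

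(i) *for $u_0\in\operatorname{dom}B$, the orbit $u(t)=T(t)u_0$ is the unique Lipschitz solution of $\dot u+Bu\ni0$ starting at $u_0$, and $\|\dot u\|\le\|v\|$ a.e. for every $v\in Bu_0$;*

(ii) *for $u\in C$, $(I+\lambda B)^{-1}u\to u$ as $\lambda\downarrow0$, and $T(t)u=\lim_n(I+\frac tnB)^{-n}u$;*

(iii) *if $u$ is Lipschitz and $\dot u+Bu\ni e$ a.e., with $e$ locally integrable, then*
$$\|u(t_0+\sigma)-T(\sigma)u(t_0)\|\le\int_{t_0}^{t_0+\sigma}\|e\|;$$

(iv) *if $D:H\to H$ is monotone and continuous, then $D$ and $B+D$ are maximal monotone.*

We say that $B$ generates $T$, and we write $T^D$ for the semigroup generated by $B+D$. On a product $H\times H'$, the operator $D$ acts by $(u,v)\mapsto(Du,0)$. Define

$$\theta_D(t;R)=\sup_{\|u\|\le R}\frac{\|Du\|}{1+t\langle Du,u\rangle},\qquad\theta_D(t)=\theta_D(t;1).\tag{2.1}$$

This modulus is unchanged by passing to $H\times H'$.

**Lemma 2.2.** *Under Assumption 2.1, $\theta_D(t;R)\to0$ as $t\to\infty$ if and only if* (P) *holds for sequences in the ball of radius $R$.*

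*Proof.* If $\|u_n\|\le R$ and $\langle Du_n,u_n\rangle\to0$, then $\limsup_n\|Du_n\|\le\theta_D(t;R)$ for every $t$. This proves one implication. Conversely, suppose that $\theta_D(n;R)>c>0$ for all $n$. Choose $u_n$ in the ball with $\|Du_n\|\ge c(1+n\langle Du_n,u_n\rangle)$. Since $\{Du_n\}$ is bounded, this sequence violates (P). □

A *rate function* is a continuous nonincreasing map $\rho:[0,\infty)\to(0,1]$ that tends to $0$. For $\theta>0$, let $\tau(\theta)$ be the unique root of $\rho(\tau)=\tau\theta$, and set

$$\rho^*(\theta)=\rho(\tau(\theta))=\min_{\tau\ge0}\max\{\rho(\tau),\tau\theta\}.\tag{2.2}$$

The function $\rho^*$ is nondecreasing, $\tau(\theta)\le1/\theta$, and $\tau(\theta)\to\infty$ as $\theta\to0$.

Finally, nonexpansiveness shows that $\|T(t+h)u-T(t)u\|$ is nonincreasing in $t$, and that

$$\|T(t+h)u-T(t)u\|\le2\operatorname{dist}(T(t)u,\operatorname{Fix}(T)).\tag{2.3}$$

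## 3. The Proposed Construction

In this section, we construct the semigroups used for the nonlinear lower estimates. Let $\mathbb H=H\times\mathbb R\times\mathbb C$, with elements $X=(u,s,w)$.

**Construction 3.1.**

**Step 0.** Choose a unit vector $\xi\in H$, an amplitude $a\in(0,1]$ and a speed $\beta>0$. Put $q=\langle\xi,u\rangle$ and

$$f=\frac{s+aq/2}{\sqrt{1+a^2/4}},\qquad g=\frac{as/2-q}{\sqrt{1+a^2/4}}.$$

Thus $(f,g)$ are orthonormal coordinates in the $(s,q)$-plane.

**Step 1.** Define a closed convex cone and two skew operators by

$$\mathcal C=\{X:|w|\le g\le af\},\qquad LX=(-s\xi,q,0),\qquad ZX=(0,0,i\pi w).$$

In the coordinates $(f,g,w)$, we have $L(f,g,w)=(-g,f,0)$.

**Step 2.** Put $M=\beta L+N_{\mathcal C}$ and $J=(I+M)^{-1}$. Let $U$ be the semigroup on $\mathcal C$ generated by $M+Z$. Let $V$ be the semigroup on $\mathbb H$ generated by the Lipschitz monotone operator $I-J+Z$.

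**Remark 3.1.** Both semigroups fix $0$. We have

$$s\ge\tfrac14,\quad|q|\le\tfrac a{32},\quad|w|=\tfrac a{16}\quad\Longrightarrow\quad X\in\mathcal C.\tag{3.1}$$

Indeed, $g\ge\frac2{\sqrt5}\cdot\frac{3a}{32}>\frac a{16}$, and $af-g$ is a positive multiple of $as/2+(1+a^2/2)q>0$. Also, since $0\in N_{\mathcal C}(X)$ for $X\in\mathcal C$,

$$\beta LX\in MX\quad\text{and}\quad J(X+\beta LX)=X,\qquad X\in\mathcal C.\tag{3.2}$$

We first show that $U$ and $V$ are u.a.r., with explicit rates.

**Lemma 3.1.** *For all $t,h\ge0$:*

(i) $\|U(t+h)X-U(t)X\|\le4a\,\mathbf 1_{\{t<2a/\beta\}}\|X\|$ *for $X\in\mathcal C$;*

(ii) *if $\beta\le1$, then* $\|V(t+h)X-V(t)X\|\le4\big(a\,\mathbf 1_{\{t<8a/\beta\}}+e^{-t/4}\big)\|X\|$ *for $X\in\mathbb H$.*

*Proof.* The component of $u$ orthogonal to $\xi$ does not move, so we work in the coordinates $(f,g,w)$. Put $\ell=g+|w|$ and $E=\{(f,0,0):f\ge0\}$. On $\mathcal C$,

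$$\operatorname{dist}(X,E)\le\ell(X)\le2af(X).$$

The cone $\mathcal C$ has nonempty interior. Hence $N_{\mathcal C}(X)$ consists of the vectors

$$\mu(0,-1,\omega)+\nu(-a,1,0),$$

where $\mu,\nu\ge0$, $\omega\in\partial|\cdot|(w)$ and $\mu(g-|w|)=\nu(af-g)=0$. Taking $\mu=\beta f$, $\nu=0$ and $\omega=0$ shows that $E\subset M^{-1}(0)$. Thus $U$ and $V$ fix every point of $E$.

The rotations $w\mapsto e^{-i\pi t}w$ generated by $Z$ commute with $M$ and $J$, and preserve the distance to $E$. By (2.3), it suffices to estimate this distance along the flows of $M$ and $I-J$.

Let $X_0=(f_0,g_0,w_0)\in\mathcal C$ and $X=(f,g,w)=(I+\lambda M)^{-1}X_0$. For some multipliers as above,

$$f_0=f-\lambda\beta g-a\nu,\qquad g_0=g+\lambda\beta f-\mu+\nu,\qquad w_0=w+\mu\omega.$$

In particular, $f\ge f_0$. If $g>0$, then either $\mu=0$ or $\omega=w/|w|$. In both cases $|w_0|=|w|+\mu$, so $\ell(X_0)\ge\ell(X)+\lambda\beta f_0$. If $g=0$, then $\ell(X)=0$. Therefore

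$$f(X)\ge f_0,\qquad\ell(X)\le(\ell(X_0)-\lambda\beta f_0)_+.\tag{3.3}$$

Iterating (3.3) and using Lemma 2.1(ii), we obtain $\ell\le(2a-\beta t)_+f_0$ along the flow of $M$. This proves (i).

Next, let $\dot X=JX-X$. Then

$$X(t)=e^{-t}X_0+\int_0^te^{\sigma-t}JX(\sigma)\,d\sigma,$$

and the integral belongs to $\mathcal C$. Hence $\mathcal C$ is invariant, and $\operatorname{dist}(X(t),\mathcal C)\le e^{-t}\|X_0\|$ for every $X_0$.

Suppose that $X_0\in\mathcal C$. By (3.3) with $\lambda=1$, the coordinate $f$ is nondecreasing. Since $\ell$ is convex,

$$\tfrac d{dt}\ell(X)\le\ell(JX)-\ell(X)\le-\min\{\ell(X),\beta f_0\}\quad\text{a.e.}$$

Thus $\ell\le\beta f_0$ at time $2a/\beta$, and $\ell\le\beta f_0e^{-(t-2a/\beta)}$ afterwards. Consequently,

$$\operatorname{dist}(X(t),E)\le\big(2a\,\mathbf 1_{\{t<4a/\beta\}}+e^{-t/2}\big)\|X_0\|.$$

For arbitrary $X_0$, apply this estimate for time $t/2$ to $P_{\mathcal C}X(t/2)$, whose norm is at most $\|X_0\|$. Nonexpansiveness gives

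$$\operatorname{dist}(X(t),E)\le\big(e^{-t/2}+2a\,\mathbf 1_{\{t<8a/\beta\}}+e^{-t/4}\big)\|X_0\|,$$

which proves (ii). □

The next lemma shows that adding $D$ can prolong the rotation.

**Lemma 3.2.** *Let $D$ satisfy Assumption 2.1. Suppose that $t\ge1$, $0<a\le1$, $0<\beta\le\theta_D(t)/128$ and $a\beta t\ge2$. Then $\xi$ can be chosen so that $\rho_{U^D}(t)\ge a/8$.*

*Proof.* Write $\theta=\theta_D(t)$. Choose $u_0$ with $\|u_0\|\le1$ such that $b=\|Du_0\|$ and $\varepsilon=\langle Du_0,u_0\rangle$ satisfy

$$b\ge\tfrac\theta2(1+t\varepsilon).$$

Put $\xi=Du_0/b$. The operator

$$G(u,s)=(Du-\beta s\xi,\ \beta\langle\xi,u\rangle)$$

is continuous and monotone on $H\times\mathbb R$, and $G0=0$. Let $\lambda=8t$ and $(\bar u,\bar s)=(I+\lambda G)^{-1}(0,\frac12)$. Expanding the squared norm of $(\bar u,\bar s)+\lambda G(\bar u,\bar s)$ gives

$$\|(\bar u,\bar s)\|\le\tfrac12,\qquad\|G(\bar u,\bar s)\|\le\tfrac1{16t}.\tag{3.4}$$

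With $\bar q=\langle\xi,\bar u\rangle$, the resolvent equations are

$$D\bar u=\beta\bar s\xi-\bar u/\lambda,\qquad\bar s=\tfrac12-\lambda\beta\bar q.$$

Monotonicity of $D$ yields

$$0\le\langle Du_0-D\bar u,u_0-\bar u\rangle=(b-\beta\bar s)\Big(\frac\varepsilon b-\bar q\Big)+\frac1\lambda\langle\bar u,u_0-\bar u\rangle.$$

Here $b-\beta\bar s\ge b/2$ and $\langle\bar u,u_0-\bar u\rangle\le\frac14$. Hence $\bar q\le\varepsilon/b+1/(2\lambda b)$, and

$$\lambda\beta\bar q\le\frac{8\beta(1+t\varepsilon)}b\le\frac{16\beta}\theta\le\frac18.$$

Thus $\bar s\ge\frac38$.

Let $(u(\sigma),s(\sigma))$ be the orbit of the semigroup generated by $G$ that starts at $(\bar u,\bar s)$. It is continuously differentiable. By (3.4) and Lemma 2.1(i), its speed is at most $1/(16t)$. Therefore $s(\sigma)\ge\frac14$ on $[0,2t]$. Since $\dot s=-\beta q$, we also have

$$|q(\sigma)|\le\frac1{16\beta t}\le\frac a{32}.$$

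By (3.1) and (3.2), the curve $(u(\sigma),s(\sigma),\frac a{16}e^{-i\pi\sigma})$ is an orbit of $U^D$ on $[0,2t]$. It starts in the unit ball, and its last coordinate changes by $a/8$ between times $t$ and $t+1$. □

## 4. Regularity Analysis

In this section, we prove the main results. A family $\{T_j\}$ of semigroups is called *equi-u.a.r.* if $\sup_j\rho_{T_j}(t;h,R)\to0$ as $t\to\infty$ for all $h,R>0$.

**Theorem 4.1.** *Let $D$ satisfy Assumption 2.1. Let $T$ be a nonexpansive semigroup that fixes $0$, on a closed convex subset of $H$ or of a product $H\times H'$. Then, for $0<\tau\le t$ and $h,R>0$,*

$$\rho_{T^D}(t;h,R)\le\rho_T(\tau;h,R)+2(1+R^2)(\tau+h)\,\theta_D(t;R).\tag{4.1}$$

*In particular, if* (P) *holds and $T$ is u.a.r., then $T^D$ is u.a.r. Moreover, the following are equivalent:*

(a) *$D$ satisfies* (P);

(b) *$\{T_j^D\}$ is equi-u.a.r. for every equi-u.a.r. family $\{T_j\}$ of semigroups that fix $0$, on closed convex subsets of $H\times\mathbb R^3$.*

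*If $\dim H<\infty$ and* (P) *fails, there is a single u.a.r. semigroup $T$ in $H\times\mathbb R^3$, fixing $0$, for which $T^D$ has a nonconstant periodic orbit.*

*Proof.* Let $B$ generate $T$. By Lemma 2.1(ii), it suffices to consider $u(\sigma)=T^D(\sigma)u_0$ with $u_0\in\operatorname{dom}B$ and $\|u_0\|\le R$. Since $0\in B0$,

$$\tfrac12\tfrac d{d\sigma}\|u\|^2+\langle Du,u\rangle\le0\quad\text{a.e.}$$

Hence $\|u(\sigma)\|\le R$ and $\int_0^\infty\langle Du,u\rangle\le R^2/2$.

Put $d=\tau+h$ and $m=\lfloor(t+h)/d\rfloor$, so that $m\ge t/(2d)$. Among the intervals $[jd,(j+1)d]$, $0\le j<m$, there is one, say $[t_0,t_0+d]$, on which the integral of $\langle Du,u\rangle$ is at most $R^2d/t$. By (2.1),

$$\int_{t_0}^{t_0+d}\|Du\|\le\theta_D(t;R)\int_{t_0}^{t_0+d}\big(1+t\langle Du,u\rangle\big)\le(1+R^2)\,d\,\theta_D(t;R).$$

Apply Lemma 2.1(iii) with $e=-Du$, at $\sigma=\tau$ and at $\sigma=\tau+h$. This bounds $\|u(t_0+\tau+h)-u(t_0+\tau)\|$ by the right side of (4.1). Since $t_0+\tau\le t$ and displacements are nonincreasing, (4.1) follows.

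If (P) holds, let $t\to\infty$ and then $\tau\to\infty$ in (4.1). By Lemma 2.2, this proves the second assertion and (a)⇒(b).

Suppose that (P) fails on the ball of radius $R$. Replacing $D$ by $R^{-1}D(R\,\cdot)$ amounts to conjugating all semigroups by a dilation, which does not affect (b). We may therefore assume that $R=1$. By Lemma 2.2, there is $\theta_0>0$ with $\theta_D(t)\ge\theta_0$ for all $t$.

Take $a=1$ and $\beta=\theta_0/128$. For each integer $j\ge2/\beta$, Lemma 3.2 gives a semigroup $U_j$ with $\rho_{U_j^D}(j)\ge\frac18$. By Lemma 3.1(i), all orbits of all $U_j$ are stationary after time $2/\beta$. Thus (b) fails.

Finally, suppose also that $\dim H<\infty$. Compactness gives $u_0$ with $\langle Du_0,u_0\rangle=0$ and $Du_0\ne0$. Take $\xi=Du_0/\|Du_0\|$, $a=1$ and $\beta=2\|Du_0\|$. By (3.1) and (3.2), the curve $(u_0,\frac12,\frac1{16}e^{-i\pi t})$ is an orbit of $U^D$. □

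The estimate (4.1) gives the correct worst-case order for each individual operator whose modulus does not decay faster than $t^{-1/2}$.

**Theorem 4.2.** *Let $D$ satisfy Assumption 2.1 and* (P), *and suppose that $\liminf_{t\to\infty}\sqrt t\,\theta_D(t)>0$. Let $\rho$ be a rate function. For all sufficiently large $t$,*

$$2^{-11}\rho^*(\theta_D(t))\le\sup_T\rho_{T^D}(t)\le9\,\rho^*(\theta_D(t)),$$

*where the supremum is over the u.a.r. semigroups on closed convex subsets of $H\times\mathbb R^3$ that fix $0$ and satisfy $\rho_T\le\rho$.*

*Proof.* Write $\theta=\theta_D(t)$ and $\tau=\tau(\theta)$. As $t\to\infty$, we have $\theta\to0$, $\tau\to\infty$ and $t\theta\to\infty$. Thus $1\le\tau\le1/\theta\le t$ for large $t$, and (4.1) gives

$$\rho_{T^D}(t)\le\rho(\tau)+8\tau\theta=9\rho^*(\theta).$$

For the lower bound, take $\beta=\theta/128$ and $a=\tau\beta/2=\rho(\tau)/256$. Then $a\beta t=2^{-15}\tau\theta^2t\ge2$ for large $t$. Lemma 3.2 provides $U$ with $\rho_{U^D}(t)\ge2^{-11}\rho^*(\theta)$. By Lemma 3.1(i), $U$ is u.a.r. and

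$$\rho_U(\sigma)\le4a\,\mathbf 1_{\{\sigma<\tau\}}\le\rho(\sigma),\qquad\sigma\ge0.$$

This completes the proof. □

We now return to the split equality problem. Put

$$T=T_1\times T_2,\qquad A(x,y)=A_1x-A_2y,\qquad K=A^*A.$$

The semigroup defined by (1.2) is $S=T^K$. In the following lower estimate, the semigroups act on whole spaces and do not depend on $t$.

**Theorem 4.3.**

(i) *Let $T_1,T_2$ be u.a.r. and let $\Omega\neq\emptyset$. Then $S$ is u.a.r. and $\operatorname{Fix}(S)=\Omega$. If a point of $\Omega$ is taken as the origin, then*

$$\rho_S(t;h,1)\le\rho_T(\tau;h,1)+\frac{2\|A\|(\tau+h)}{\sqrt t},\qquad0<\tau\le t.\tag{4.2}$$

*In particular, if $\rho_T=O(\rho)$ for a rate function $\rho$, then $\rho_S(t)=O(\rho^*(t^{-1/2}))$.*

(ii) *For every rate function $\rho$, there are u.a.r. semigroups $T_1,T_2$ on $\ell_2$ with Lipschitz generators, and operators $A_1,A_2$ of norm one, such that $0\in\Omega$,*

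$$\rho_T(t)\le\rho(t)+4e^{-t/4}\quad\text{for all }t\ge0,$$

*and*

$$\rho_S(t)\ge2^{-8}\rho^*(t^{-1/2})\quad\text{for all sufficiently large }t.$$

*Proof.* (i) Translation by a point of $\Omega$ leaves $K$ unchanged, so assume that $0\in\Omega$. Since $\|Ku\|\le\|A\|\|Au\|$ and $\langle Ku,u\rangle=\|Au\|^2$, we have

$$\theta_K(t;R)\le\frac{\|A\|}{2\sqrt t}.$$

The product $T$ is u.a.r. Theorem 4.1 therefore gives the regularity of $S$ and (4.2). Taking $\tau=\tau(t^{-1/2})$ gives the last assertion of (i).

Let $B$ generate $T$. If $-Ku\in Bu$, then monotonicity and $0\in B0$ give $\|Au\|^2\le0$. Hence $Au=0$ and $0\in Bu$, that is, $u\in\Omega$. The inclusion $\Omega\subset\operatorname{Fix}(S)$ is immediate.

(ii) For integers $m\ge2$, put

$$\tau_m=\tau(m^{-1/2}),\qquad\beta_m=\frac1{4\sqrt m},\qquad a_m=\frac{\tau_m\beta_m}8=\frac{\rho(\tau_m)}{32}.$$

Choose $m_0\ge2$ so that $\tau_m\ge384$ for $m\ge m_0$. Then $a_m\ge48\beta_m$ for these $m$.

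Let $V_m$ be the semigroup $V$ of Construction 3.1 with $H=\mathbb R$, $\xi=1$, $a=a_m$ and $\beta=\beta_m$. Let $T_1$ be the Hilbert direct sum of the $V_m$, $m\ge m_0$. Its generator is $(1+\pi)$-Lipschitz. Let $A_1$ extract the first coordinate of each block. On $H_2=H_3=\ell_2$, take $A_2=I$ and $T_2(t)=e^{-t}I$.

Since $8a_m/\beta_m=\tau_m$, Lemma 3.1(ii), summed in squares over the blocks, gives

$$\|T(t+h)u-T(t)u\|\le\big(\rho(t)+4e^{-t/4}\big)\|u\|,\qquad t,h\ge0.$$

This proves regularity and the bound on $\rho_T$.

Fix $t\ge m_0$ and $m=\lfloor t\rfloor$, and omit the index $m$ from $a$ and $\beta$. The $m$th block of $H_1\times H_2$ is invariant under $S$. Denote its coordinates by $(x_1,x_2,w,y)$, and define $q,s$ by

$$(x_1,x_2)=(q-\beta s,\ s+\beta q).$$

By (3.2), as long as $(q,s,w)\in\mathcal C$, system (1.2) consists of $\dot w=-i\pi w$ and

$$\dot x_1=\beta s-(x_1-y),\qquad\dot x_2=-\beta q,\qquad\dot y=x_1-2y.\tag{4.3}$$

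The linear system (4.3) has a monotone generator, whose quadratic form is $\beta^2(q^2+s^2)+(x_1-y)^2+y^2$.

Start (4.3) at $s=\frac12$, $q=\frac32\beta$ and $y=\frac12\beta$. The initial velocity is $(0,-\frac32\beta^2,0)$, so the speed never exceeds $\frac32\beta^2$. The second equation then gives

$$|q|\le\tfrac32\beta\le\tfrac a{32}.$$

The map $(x_1,x_2)\mapsto(q,s)$ is nonexpansive, so $s\ge\frac14$ up to time $1/(6\beta^2)=8m/3\ge t+1$.

By (3.1), adjoining $w(\sigma)=\frac a{16}e^{-i\pi\sigma}$ produces an orbit of $S$ on $[0,t+1]$. It starts in the unit ball. Consequently,

$$\rho_S(t)\ge\frac{a_m}8=2^{-8}\rho^*(m^{-1/2})\ge2^{-8}\rho^*(t^{-1/2}).$$

This completes the proof. □

**Remark 4.1.** The other constraints of [5, 15] can be included. Suppose that $0\in\Omega$ is also fixed by firmly nonexpansive maps $P_1,\dots,P_k$ on $H_1\times H_2$. Put $D=K+\sum_j(I-P_j)$. Then

$$\langle Du,u\rangle\ge\|Au\|^2+\sum_j\|u-P_ju\|^2\ge\frac{\|Du\|^2}{\|A\|^2+k}.$$

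The proof of Theorem 4.3(i) shows that $T^D$ is u.a.r., with fixed point set $\Omega\cap\bigcap_j\operatorname{Fix}(P_j)$.

The solution sets of the equilibrium problems and monotone variational inequalities in [5] are fixed point sets of firmly nonexpansive resolvents [9]. Hence the full solution set considered there, when nonempty, is the fixed point set of one u.a.r. semigroup built from the data.

For comparison, we treat linear semigroups. Resolvent methods [3, 17] are available in this case, but a direct proof from (4.2) is short.

**Theorem 4.4.** *Let $T_1,T_2$ be linear contraction semigroups on $H_1,H_2$, and let $0<\gamma\le1$. If $\rho_T(t)=O(t^{-\gamma})$, then $\rho_S(t)=O(t^{-\gamma/2})$. This order is attained by u.a.r. semigroups with bounded generators.*

*Proof.* Let $\rho_T(t)\le ct^{-\gamma}$ for $t>0$. For integers $j\ge1$, the triangle inequality gives $\rho_T(\tau;j,1)\le j\rho_T(\tau)$. Choose $\kappa\in(0,1]$, and then $\kappa'>0$, so small that

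$$c\kappa'\kappa^{-\gamma}+2\|A\|(\kappa+\kappa')\le\tfrac14.$$

For $t\ge1$, put $m=\lfloor\kappa't^{\gamma/2}\rfloor+1$. Taking $\tau=\kappa\sqrt t$ in (4.2), we obtain

$$\|S(t)(S(j)-I)\|\le\tfrac14,\qquad0\le j<m.$$

With $P=\frac1m\sum_{j=0}^{m-1}S(j)$, linearity gives

$$S(2t)(S(1)-I)=\tfrac1mS(2t)(S(m)-I)+\big[S(t)(S(1)-I)\big]\big[S(t)(I-P)\big].$$

Thus $\rho_S(2t)\le2/m+\rho_S(t)/4$. The function $\phi(t)=t^{\gamma/2}\rho_S(t)$ therefore satisfies $\phi(2t)\le3/\kappa'+\phi(t)/2$. It is bounded on $[1,2]$, hence on $[1,\infty)$.

For sharpness, take $H_1=\ell_2(\mathbb C^2)$ and $H_2=H_3=\ell_2(\mathbb C)$. On the $n$th block, put $\delta=1/n$ and

$$B_1=i\delta^\gamma I+\delta N,\quad N=\begin{pmatrix}0&1\\-1&2\end{pmatrix},\quad B_2=1+i\delta^\gamma,\quad A_1(s,q)=q,\quad A_2=1.$$

Both generators are monotone. Since $(N-I)^2=0$ and $\|N-I\|=2$,

$$\|B_1e^{-tB_1}\|\le4\delta^\gamma(1+2\delta t)e^{-\delta t}=O(t^{-\gamma})$$

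uniformly in $n$. Thus $T$ is u.a.r. and $\rho_T(t)=O(t^{-\gamma})$.

The orbits of $S$ in this block are $e^{-i\delta^\gamma t}Y(t)$, where $Y=(s,q,y)$ solves the monotone system

$$\dot s=-\delta q,\qquad\dot q=\delta s-2\delta q-(q-y),\qquad\dot y=q-2y.$$

Start at $s=\frac12$, $q=\delta/(1+4\delta)$ and $y=q/2$. This point lies in the unit ball, and its velocity has norm at most $\delta^2$. Hence $\|Y(t)\|\ge\frac14$ for $t\le n^2/4$, and for such $t$,

$$\rho_S(t)\ge\tfrac14|e^{-i\delta^\gamma}-1|-\delta^2\ge\tfrac18n^{-\gamma}-n^{-2}.$$

Taking $n=\lceil2\sqrt t\rceil$ completes the proof. □

## 5. Examples

In this section, we show why the hypotheses are needed and evaluate the rates in several cases.

**Example 5.1.** The condition $\Omega\ne\emptyset$ cannot be omitted. On

$$C=\{(r,w)\in\mathbb R\times\mathbb C:|w|\le r\},$$

let $T_1$ be generated by $B_1(r,w)=(1,i\pi w)+N_C(r,w)$. Along an orbit $x=(r,w)$,

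$$\tfrac12\tfrac d{dt}\|x\|^2=-r\le-\|x\|/\sqrt2.$$

Hence the orbit reaches $0$ by time $\sqrt2\|x(0)\|$, and $T_1$ is u.a.r.

On $\mathbb R$, take $T_2(t)y=3+e^{-t}(y-3)$, which is also u.a.r. With $A_1(r,w)=r$ and $A_2=I$, we have $\Omega=\emptyset$. System (1.2) has the periodic solution

$$r=1,\qquad w=e^{-i\pi t},\qquad y=2,$$

so $S$ is not u.a.r.

**Example 5.2.** Condition (P) cannot be replaced by regularity of the semigroup generated by $D$. On $\mathbb C^2$, let

$$B=i\pi I+\begin{pmatrix}0&1\\-1&2\end{pmatrix},\qquad D=i\pi I+\begin{pmatrix}0&-1\\1&2\end{pmatrix}.$$

Both operators are monotone and have the single eigenvalue $1+i\pi$. They therefore generate exponentially stable, hence u.a.r., semigroups. However, $B+D=2i\pi I+\operatorname{diag}(0,4)$ has the periodic orbit $(e^{-2\pi it},0)$.

**Example 5.3.** For $\rho(t)=(1+t)^{-\gamma}$, formula (2.2) gives $\rho^*(\theta)\asymp\theta^{\gamma/(\gamma+1)}$ as $\theta\to0$. For $\rho(t)=e^{-t/4}$, it gives $\rho^*(\theta)\asymp\theta\log(1/\theta)$.

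Consider also $Du=\|u\|^{\nu-1}u$ with $0<\nu<1$ and $D0=0$. This operator is monotone and uniformly continuous, but not Lipschitz. It satisfies

$$\theta_D(t)=\sup_{0\le r\le1}\frac{r^\nu}{1+tr^{1+\nu}}\asymp t^{-\nu/(1+\nu)},$$

so Theorem 4.2 applies. Table 1 lists the resulting orders. In its last row, the extremal semigroup acts on a cone in $H\times\mathbb R^3$ and may depend on $t$.

**Table 1.** Worst-case rates when the semigroup fixes a zero of the added operator.

| Semigroups | Initial rate | Added operator | Optimal resulting order | Theorem |
|---|---|---|---|---|
| Linear | $t^{-\gamma}$, $0<\gamma\le1$ | $A^*A$ | $t^{-\gamma/2}$ | 4.4 |
| Nonlinear | $t^{-\gamma}$, $\gamma>0$ | $A^*A$ | $t^{-\gamma/(2\gamma+2)}$ | 4.3 |
| Nonlinear | $e^{-t/4}$ | $A^*A$ | $t^{-1/2}\log t$ | 4.3 |
| Nonlinear | $t^{-\gamma}$, $\gamma>0$ | $\Vert u\Vert^{\nu-1}u$ | $t^{-\gamma\nu/((1+\gamma)(1+\nu))}$ | 4.2 |
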